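# Best Response Regression with a Sublinear Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

In best response regression, an agent is paid for every point on which her prediction is closer to the truth than her opponent's. Ben-Porat and Tennenholtz showed how to come within $\epsilon$ of the best linear response with $n$ parameters in time $(1/\epsilon)^{O(n)}$, for fixed $n$. Geometric methods lower the exponent to $n$. We show that an agent who may answer with a nonlinear rule obtains the same payoff guarantee with an exponent sublinear in $n$. When the features are integers of magnitude at most $R$, our algorithm runs in time
$$2^{O(n)}\,R^{(1+o(1))\,n/\log n}\,(1/\epsilon)^{O(n/\log^2 n)}.$$
For features of $O(\log(1/\epsilon))$ bits, the exponent thus drops from $n$ to $O(n/\log n)$. The distribution and the opponent are arbitrary. The labels, the opponent's errors and the weights of the linear benchmark are unrestricted real numbers. Under the Exponential Time Hypothesis, no algorithm with linear output has a sublinear exponent.

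## 1 Introduction

A forecaster who competes for customers is judged against her rivals. What matters to her is how often she is the more accurate party, and this can differ greatly from having a small average error. Ben-Porat and Tennenholtz [1] formalized this objective as *best response regression*. Their main theorem states that a best linear response to any opponent can be learned in polynomial time when the number $n$ of parameters is fixed.

The degree of that polynomial grows linearly with $n$. Consider a new appraisal service for used cars, which describes a car by its age, mileage and other integer attributes. The service sees past sale prices along with an incumbent's estimates. It would like to beat the incumbent as often as the best linear formula does, but it has no need to publish a formula. This raises three questions:

1. Can the agent match the best linear response with a running-time exponent that is sublinear in $n$?
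2. Can she do so against every opponent, including one so accurate that beating him requires an unbounded number of correct digits?
3. Does she have to give up a linear output?

We answer the first two questions affirmatively for features of bounded precision, and the third affirmatively under a standard assumption. The table compares running times for fixed $n$ and integer features of magnitude $R=1/\epsilon$, ignoring logarithmic factors.

| Method | Output | Exponent of $1/\epsilon$ |
|---|---|---|
| Empirical payoff maximization [1] | linear | $2n+O(1)$ |
| Approximate halfspace range counting [16] | linear | $n$ |
| A separate prediction for each feature vector | nonlinear | $n+1$ |
| This paper | nonlinear | $(1+o(1))\,n/\log n$ |

**Our contribution.** We give an algorithm with the payoff guarantee of [1, Corollary 1] and, to our knowledge, the first sublinear exponent for this task. It also trades time for examples: for every $c>0$ and all large $n$, it runs in time $(nR/\epsilon)^{cn}$ on a sample whose size is a polynomial of degree independent of $n$.

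The main obstacle is that the agent must hit a real interval, which may be arbitrarily short. We overcome it in two steps. First, we compute in polynomial time a monotone scale on which some near-optimal linear response becomes an integer linear function of polynomial bit length. We do so without finding that response. Second, we learn short lists of candidate predictions one bit at a time, so that the exponentially many values on the scale are never enumerated.

The improvement concerns the learning guarantee of [1]; we do not compute an exact empirical best linear response faster. Besides bounded features and a nonlinear output, it needs a larger sample than [1]. The gain is asymptotic in $n$.

### 1.1 Related work

The algorithm of [1], reused in [2], enumerates the cells of a hyperplane arrangement. For $m$ examples this can be done in time $O(m^n)$ [5]. The method of Matheny and Phillips [16] gives additive error $\epsilon$ in time $\tilde O(\epsilon^{-n})$. Munteanu, Omlor and Phillips [17] show that both exponents are optimal for the corresponding halfspace problem under the affine degeneracy conjecture.

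Our speedup comes from the block elimination of Blum, Kalai and Wasserman [3]. Kalai, Mansour and Verbin [12] adapted it to distribution-free agnostic learning of parities, and Lyubashevsky [15] reduced its sample size by starting from sums of examples. The closest work is that of Esfandiari and Hajiaghayi [6], who agnostically learn compositions of halfspaces on the Boolean cube in time $2^{O(n/\log\log n)}$ at fixed accuracy. They too pass from a comparator to a single frequency, and they also have a variant with fewer examples. Our Lemmas 2 and 3 carry out this kind of argument on an integer grid, and we do not claim its ingredients as new. All of these works predict a binary label.

We also use the conversion of a refutation test into a learner [13, 19], and boosting in the style of multicalibration and outcome indistinguishability [9, 11]. Our monotone scale is built on the decomposition of Frank and Tardos [7]. Extending and pruning a list of prefixes is an idea familiar from the Goldreich–Levin algorithm [8].

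## 2 Problem formulation

We use the model of [1], with a grid of instances and an unrestricted output.

1. An instance is a vector $x\in\mathcal X_R=\{-R,\dots,R\}^{n-1}\times\{1\}$, where $R\ge1$ is an integer. The last coordinate provides the intercept.
2. An example is a triple $(x,y,p)$ drawn from an unknown distribution $\mathcal D$. Here $y\in\mathbb R$ is the label and $p\ge0$ is the opponent's absolute error.
3. A strategy is a function $f:\mathcal X_R\to\mathbb R$. Its payoff is $\pi_{\mathcal D}(f)=\Pr(|f(x)-y|<p)$.
4. The benchmark is $\mathrm{OPT}=\sup_{h\in\mathbb R^n}\pi_{\mathcal D}(x\mapsto h\cdot x)$.
5. Given $\epsilon,\delta\in(0,1/2)$ and i.i.d. examples, the agent seeks a strategy $f$ that satisfies $\pi_{\mathcal D}(f)\ge \mathrm{OPT}-\epsilon$ with probability at least $1-\delta$.

Arithmetic and comparisons on the real inputs take unit time, and the agent can draw uniform integers from a given range. We write $\log$ for the binary logarithm. Constants in $O(\cdot)$ are absolute, and $o(1)$ refers to $n\to\infty$. Put
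$$U=n\log(2R)/\epsilon,$$
and call a quantity *moderate* if it is at most $U^{O(1)}$.

### 2.1 Approximate best response with integer weights

For an integer $B$, define
$$\mathcal G_B=\{g\in\mathbb Z^n:\ 0\le g\cdot x<2^B\text{ for all }x\in\mathcal X_R\}.$$
The first lemma removes the real numbers from the problem. All proofs are in the appendix.

**Lemma 1.** *From $O(n/\epsilon^2)$ examples one can construct, in moderate time, a moderate integer $B$ and a nondecreasing map $\kappa:\{0,\dots,2^B-1\}\to\mathbb R$ that can be evaluated in moderate time. With probability at least $0.9$, there is $g\in\mathcal G_B$ such that $x\mapsto\kappa(g\cdot x)$ is a linear strategy with payoff at least $\mathrm{OPT}-\epsilon/2$.*

Since $\kappa$ is monotone, the integers $t$ with $|\kappa(t)-y|<p$ form an interval $[\ell,r]$, which two binary searches find. If the interval is empty, we set $\ell=1$ and $r=0$. From now on an example is a triple $(x,\ell,r)$, and an integer $t$ *wins* it if $\ell\le t\le r$.

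## 3 Matching the best linear response

Fix positive integers $a,s$ with $s2^a\le n$, and put $M_0=(nR)^{n/s}U^{2^a}$. A procedure is *affordable* if it draws $M_0^{O(1)}$ examples and runs in time
$$(3nR)^{n/a}\,(nR)^{O(n/s)}\,U^{O(s2^a)}.\tag{1}$$
A function is affordable if it can be evaluated in this time. Running an affordable procedure $M_0^{O(1)}$ times is again affordable.

We start with a weak learner for *characters*, the functions $\chi(x)=e^{2\pi i\,\theta\cdot x}$ with $\theta\in\mathbb R^n$.

**Lemma 2.** *Let $\gamma\in(0,1]$ have a moderate inverse. There are an integer $M\le M_0^{O(1)}$ and an affordable procedure that takes examples $(x,\sigma)\in\mathcal X_R\times\{\pm1\}$ and returns an affordable $f:\mathcal X_R\to\{\pm1\}$. If $|\mathbb E\,\sigma\chi(x)|\ge\gamma$ for some character $\chi$, then with probability at least $1/(3M)$ we have $\mathbb E\,\sigma f(x)\ge1/(3M)$.*

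The next lemma handles thresholds. The threshold $v$ varies with the example and may be exponentially larger than the features.

**Lemma 3.** *Let $B$ and $1/\gamma$ be moderate. There are $\eta\le\gamma$, whose inverse is an integer at most $M_0^{O(1)}$, and an affordable procedure with the following property. It takes examples $(x,v,\sigma)$, with $v\in\{0,\dots,2^B\}$ and rational $\sigma\in[-1,1]$, and returns an affordable function $f(x,v)\in\{\pm1\}$. If*
$$|\mathbb E\,\sigma\,\mathbb 1_{g\cdot x\ge v}|\ge\gamma\quad\text{for some }g\in\mathcal G_B,$$
*then with probability at least $\eta$ we have $\mathbb E\,\sigma f(x,v)\ge\eta$.*

By boosting this learner, the agent can choose among a few candidate predictions.

---

**Problem:** LIST SELECTION (LS)

**Input:** an accuracy $\zeta$, and examples $(x,v,\rho)$. Here $v$ is a list of integers $0=v_1\le\dots\le v_T<2^B$, and $\rho\in\{0,1\}^T$ gives their rewards.

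**Output:** a selector $J(x,v)\in\{1,\dots,T\}$ such that for every $g\in\mathcal G_B$,
$$\mathbb E\,\rho_J\ge\mathbb E\,\rho_{J_g}-\zeta,\qquad\text{where } J_g=\max\{j:v_j\le g\cdot x\}.$$

---

**Lemma 4.** *If $B$, $T$, $1/\zeta$ and $1/\delta'$ are moderate, then an affordable procedure solves LS with probability at least $1-\delta'$. The selector it returns is affordable.*

It remains to find good lists. For a $B$-bit integer $t$, let $[t]_b$ be $t$ with all but its leading $b$ bits set to zero. In the algorithm below, $C_b$ and $\Lambda_b$ are set-valued functions of $x$, represented by the selectors learned so far. Lists are sorted and padded with zeros to a common length. Every call to LS uses fresh examples and accuracy $\zeta$.

---

**Algorithm:** PREFIX RESPONSE (PR)

1. Obtain $B$ and $\kappa$ from Lemma 1. Set $\zeta=1/\lceil 2B^2/\epsilon\rceil$ and $\Lambda_0(x)=\{0\}$.
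2. For $b=1,\dots,B$:
   - Set $C_b(x)=\{0\}\cup\{w,\ w+2^{B-b}:w\in\Lambda_{b-1}(x)\}$ and $\Lambda_b(x)=\emptyset$.
   - Repeat $1/\zeta$ times: solve LS on the list $C_b(x)$, rewarding $w$ if and only if $w=[\ell]_b$ and $w\notin\Lambda_b(x)$. Then add the selected value to $\Lambda_b(x)$.
3. Solve LS on the list $C(x)=\bigcup_b C_b(x)$, rewarding $w$ if and only if $\ell\le w\le r$. Let $t(x)$ be the selected value.
4. Return the strategy $x\mapsto\kappa(t(x))$.

---

**Theorem 1.** *Let $s2^a\le n$. For every distribution $\mathcal D$ with instances in $\mathcal X_R$, PR draws $(nR)^{O(n/s)}U^{O(2^a)}$ examples and runs in time (1). It returns a strategy $f$, which can be evaluated in time (1), such that with probability at least $0.8$,*
$$\pi_{\mathcal D}(f)\ge\mathrm{OPT}-\epsilon.$$
*Confidence $1-\delta$ costs a further factor of $O(\log(1/\delta))$ in examples and $O(\log^2(1/\delta))$ in time.*

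Two choices of the parameters give the results announced in the introduction.

**Corollary 1.** *At constant confidence, payoff $\mathrm{OPT}-\epsilon$ can be achieved in either of the following ways.*

1. *For all large $n$, in time $2^{O(n)}R^{(1+o(1))n/\log n}(1/\epsilon)^{O(n/\log^2n)}$.*
2. *For every $c>0$ and all $n\ge C$, in time $(nR/\epsilon)^{cn}$ from $(nR/\epsilon)^{C}$ examples, where $C$ depends only on $c$.*

Real features are covered if the benchmark must win by a tolerance, as in the integer program of [1].

**Corollary 2.** *Let the features lie in $[-1,1]^{n-1}$, and let $W,\tau>0$. With the resources of Theorem 1 for $R=\lceil W/\tau\rceil$, the agent achieves payoff at least*
$$\sup_{\|h\|_1\le W}\Pr(|h\cdot x-y|\le p-\tau)-\epsilon.$$

Finally, we explain why the output is nonlinear. In $n$-SUM one is given $n$ sets of $N$ integers, and asks whether one can pick an element from each so that the sum is zero. The following lemma adapts the reduction in [17].

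**Lemma 5.** *For $n\ge2$, $n$-SUM reduces to one call, with $R=1$ and $\epsilon=1/(2nN+2)$, to any algorithm that outputs a linear strategy of payoff at least $\mathrm{OPT}-\epsilon$.*

Pătraşcu and Williams [18] showed that an $N^{o(n)}$-time algorithm for $n$-SUM on $O(n\log N)$-bit integers would give a subexponential algorithm for 3-SAT. Hence, under the randomized Exponential Time Hypothesis, an algorithm with linear output cannot run in $(1/\epsilon)^{o(n)}$ bit operations on such inputs.

## 4 Discussion

Matching the payoff of the best linear response is easier than finding that response. For features of logarithmic bit length, the first task has exponent $O(n/\log n)$, whereas the second conditionally admits no sublinear exponent. The precision of the labels and of the opponent plays no role in our bound.

The precision of the features does matter, since block elimination needs exact collisions among sums of instances. We do not know whether exponent $o(n)$ is possible for arbitrary real features without a tolerance. It is also open whether it is possible with only $O(n/\epsilon^2)$ examples.

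## A Omitted proofs from Section 2

We use two classical algorithms, both polynomial in the bit length of their input.

- Given $\alpha\in\mathbb Q^d$ and a rational $\beta\in(0,1)$, one can find $w\in\mathbb Z^d$ and an integer $1\le q\le2^{d(d+1)/4}\beta^{-d}$ with $\|q\alpha-w\|_\infty\le\beta$ [14, Proposition 1.39].
- Given a rational number and an integer $Q$, one can find a nearest fraction with denominator at most $Q$ [10, Section 5.1].

**Proof of Lemma 1.** The set of examples won by a linear strategy is an intersection of two halfspaces, so these sets have VC dimension $O(n)$ [4]. Draw $m=O(n/\epsilon^2)$ examples. By uniform convergence, as in [1, Lemma 1], with probability at least $0.9$ every empirical best linear response has payoff at least $\mathrm{OPT}-\epsilon/2$.

Let $u\in\mathbb R^d$, with $d=2m+1$, list the numbers $y_i\pm p_i$ and one further entry equal to $1$. Put $Q=n(n+1)!\,R^{n+1}$ and $N=8Q^3$.

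**Claim 1.** *There are an empirical best linear response $\hat h$, an integer $1\le D\le Q$ and a linear map $z:\mathbb Z^n\to\mathbb Z^d$ such that for all $x\in\mathcal X_R$,*
$$\hat h\cdot x=z(x)\cdot u/D\qquad\text{and}\qquad\|z(x)\|_1\le Q.$$

Let $I$ be the set of examples won by some empirical best response. If $I$ is empty, take $\hat h=0$. Otherwise, maximize $\theta$ over $(h,\theta)$ subject to
$$y_i-p_i+\theta\le h\cdot x_i\le y_i+p_i-\theta\qquad(i\in I).$$
The optimum is finite and positive, so every optimal $h$ is an empirical best response. The optimum is attained on a minimal face of the feasible region. Hence some optimal solution $(\hat h,\theta)$ is obtained by setting some variables to zero and solving a nonsingular square subsystem of order at most $n+1$.

Let $D\le(n+1)!R^{n+1}$ be the absolute value of its determinant. By Cramer's rule, each coordinate of $D\hat h$ is an integer combination of the entries of $u$, with coefficients of $\ell_1$-norm at most $(n+1)!R^n$. Since $\|x\|_1\le nR$, the claim follows. The construction below uses none of $\hat h$, $D$ and $z$.

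*Decomposing $u$.* Following [7], we compute $u=\sum_{j=1}^k\lambda_jw_j$ with $k\le d$, $\lambda_j>0$ and $w_j\in\mathbb Z^d$, such that $q_j=\|w_j\|_\infty$ satisfies
$$1\le q_j\le q_{\max}:=2^{d^2}(2N)^d,\qquad \lambda_{j+1}q_{j+1}\le\lambda_j/N.\tag{2}$$

Start from $u^{(1)}=u$. Given $u^{(j)}\ne0$, let $\bar u=u^{(j)}/\|u^{(j)}\|_\infty$. By bisection, approximate $\bar u$ by a rational vector to within $1/(2Nq_{\max})$ in each coordinate. Apply [14] with $\beta=1/(2N)$. This gives $q_j\le q_{\max}$ and $w_j$ with $\|q_j\bar u-w_j\|_\infty\le1/N$.

Since $w_j$ is integral, it agrees with $q_j\bar u$ wherever $\bar u$ equals $0$ or $\pm1$, and $\|w_j\|_\infty=q_j$. Set $\lambda_j=\|u^{(j)}\|_\infty/q_j$ and $u^{(j+1)}=u^{(j)}-\lambda_jw_j$. The support strictly shrinks, and $\|u^{(j+1)}\|_\infty\le\lambda_j/N$. This proves (2).

*Digits.* Let $A_j$ be the set of fractions with denominator at most $Q$ and magnitude at most $Qq_j$. Distinct elements of $A_j$ differ by at least $1/Q^2$. By (2),
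$$\sum_{i>j}\lambda_iQq_i\le\frac QN\sum_{i\ge j}\lambda_i\le\frac{2Q\lambda_j}{N}=\frac{\lambda_j}{4Q^2}.\tag{3}$$
Therefore $c\mapsto\sum_j\lambda_jc_j$ is increasing on $A_1\times\dots\times A_k$ in lexicographic order.

Define integer weights by $\mu_k=5nRQ^2$ and $\mu_j=Nq_{j+1}\mu_{j+1}$. They satisfy (2), and hence (3), in place of the $\lambda_j$. Let $B$ be the least integer with
$$2^{B-1}>Q\sum_j\mu_jq_j+nR.$$
It is polynomial in $d$ and $\log Q$, hence moderate.

*The scale.* For an integer $0\le t<2^B$, define digits successively: $c_j(t)$ is an element of $A_j$ nearest to
$$\Big(t-2^{B-1}-\sum_{i<j}\mu_ic_i(t)\Big)\Big/\mu_j.\tag{4}$$
It is found by clamping (4) to $[-Qq_j,Qq_j]$ and applying [10]. Set $\kappa(t)=\sum_j\lambda_jc_j(t)$.

If $t<t'$ have the same first $j-1$ digits, then (4) is smaller for $t$, so $c_j(t)\le c_j(t')$. Thus the digit vector is lexicographically nondecreasing in $t$, and $\kappa$ is nondecreasing.

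*The integer weights.* Put $\hat c_j(x)=z(x)\cdot w_j/D$. By Claim 1, $\hat c_j(x)\in A_j$ and $\hat h\cdot x=\sum_j\lambda_j\hat c_j(x)$. Because the last coordinate of $x$ is $1$, the function $2^{B-1}+\sum_j\mu_j\hat c_j(x)$ is linear on $\mathcal X_R$. Round its coefficients to obtain $g\in\mathbb Z^n$. This changes its values by at most $nR$, so $g\in\mathcal G_B$.

Take $t=g\cdot x$, and suppose that $c_i(t)=\hat c_i(x)$ for all $i<j$. By (3) for the $\mu_j$, the distance between (4) and $\hat c_j(x)$ is at most
$$\frac1{4Q^2}+\frac{nR}{\mu_j}<\frac1{2Q^2}.$$
So $c_j(t)=\hat c_j(x)$. By induction, $\kappa(g\cdot x)=\hat h\cdot x$ for every $x\in\mathcal X_R$. $\square$

## B Omitted proofs from Section 3

**Proof of Lemma 2.** Set
$$\tau=(\gamma/8)^{s2^a},\qquad M'=\big\lceil100\,(3nR)^{n/s}(8/\gamma)^{2^a}\big\rceil,\qquad M=sM'.$$
We build a test on sequences $(x_i,\sigma_i)_{i=1}^M$ that tells true labels from random signs, and then turn it into a predictor.

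Split the indices into $s$ groups of size $M'$. Split the coordinates into $a$ blocks, of sizes $n_j\le\lceil n/a\rceil$. An *item* is either a dummy $\bot$ or a pair $(S,\xi)$, where $S$ is a set of indices and $\xi\in\mathbb Z^n$. We define distributions $\nu_0,\dots,\nu_a$ on items, which do not depend on the signs $\sigma_i$.

- To draw from $\nu_0$, form $S$ by picking one uniform index from each group, and set $\xi=\sum_{i\in S}x_i$.
- A *keyed item* at level $j$ is drawn from $\nu_{j-1}$ and then replaced by $\bot$ with probability $1/2$. The key of $(S,\xi)$ is block $j$ of $\xi$. The key of a dummy is uniform in $\{-nR,\dots,nR\}^{n_j}$.
- To draw from $\nu_j$, draw a keyed item, and then draw a second one independently, conditioned on having the same key. If either is a dummy, output $\bot$. Otherwise output $(S\triangle S',\xi-\xi')$.

By induction, under $\nu_j$ we have $\|\xi\|_\infty\le s2^jR\le nR$, and the first $j$ blocks of $\xi$ vanish. There are $K_j=(2nR+1)^{n_j}$ keys at level $j$, and each has probability at least $1/(2K_j)$.

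Let $V$ be the expectation under $\nu_a$ of $\sigma_S=\prod_{i\in S}\sigma_i$, where dummies contribute zero.

**Claim 2.** *Always $V\ge0$. If for some character $\chi$ the average of $\sigma_i\chi(x_i)$ has modulus at least $\gamma/2$ in every group, then $V\ge\tau$.*

Put $F(S,\xi)=\sigma_S\chi(\xi)$ and $F(\bot)=0$. Combining items $Z,Z'$ gives an item of value $F(Z)\overline{F(Z')}$. By conditional independence and Jensen's inequality,
$$\mathbb E_{\nu_j}F=\mathbb E\,\big|\mathbb E[F\mid\text{key}]\big|^2\ge\tfrac14\big|\mathbb E_{\nu_{j-1}}F\big|^2.$$
Under $\nu_a$ we have $\xi=0$, so $V=\mathbb E_{\nu_a}F\ge0$ for any $\chi$. Iterating the inequality gives $V\ge(|\mathbb E_{\nu_0}F|/4)^{2^a}$. Finally, $\mathbb E_{\nu_0}F$ is the product of the $s$ group averages, which proves the claim.

**Claim 3.** *For any fixed instances and independent uniform signs, $\mathbb E\,V\le\tau/100$.*

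Let $\omega_j$ be the maximum, over sets $S_0$, of the probability that $\nu_j$ outputs a non-dummy with index set $S_0$. Then $\omega_0=(M')^{-s}$. Given the first item of a pair, at most one index set for the second item produces $S_0$. Summing over keys $e$ gives
$$\omega_j\le\sum_e\max_{S_1}\Pr(\text{a keyed item has key }e\text{ and index set }S_1)\le K_j\,\omega_{j-1}.$$
The mean of $\sigma_S$ over the signs is zero unless $S=\emptyset$. Hence $\mathbb E\,V\le\omega_a\le(3nR)^n(M')^{-s}\le\tau/100$.

**Claim 4.** *$V$ can be estimated to within $\tau/4$, with probability at least $0.98$, in time (1).*

Let $K=\max_jK_j$ and $N=\lceil12K\ln(200aK)+1600/\tau^2\rceil$. Start with $4^aN$ independent draws from $\nu_0$.

At each level, turn the current $4N'$ items into keyed items, where $N'\ge N$. Call the first $N'$ of them leaders, and the rest the reservoir. Pair the $i$-th leader having a given key with the $i$-th reservoir item having that key. With an infinite reservoir, this would produce exactly $N'$ independent draws from the next distribution. The finite process agrees with it unless some key runs short.

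For a key of probability $\alpha\ge1/(2K)$, a shortage requires more than $2N'\alpha$ leaders or fewer than $2N'\alpha$ reservoir items with that key. By Chernoff bounds, this has probability at most $2e^{-N'\alpha/6}\le2e^{-N/(12K)}$. Summing over keys and levels, the process can be coupled with $N$ independent draws from $\nu_a$, with failure probability at most $0.01$. On a shortage we output zero.

By Chebyshev's inequality, the average of $\sigma_S$ over these draws is within $\tau/4$ of $V$, except with probability $16/(N\tau^2)\le0.01$. Pairing is done by sorting. Since $4^a\le n^2$ and $K\le(3nR)^{n/a+1}$, the time is (1).

*The test.* Accept if the estimate is at least $\tau/2$. With random signs, Claims 2 and 3 and Markov's inequality give $\Pr(V\ge\tau/4)\le0.04$. So the test accepts with probability at most $1/3$.

With true labels, Chebyshev's inequality shows that the hypothesis of Claim 2 fails with probability at most $4s/(\gamma^2M')\le0.01$. So the test accepts with probability at least $2/3$.

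*The predictor.* Let $P_i$ be the acceptance probability on $M$ independent examples, when the first $i$ keep their labels and the others receive random signs. Then $P_M-P_0\ge1/3$.

Choose $i\in\{1,\dots,M\}$ and $b\in\{\pm1\}$ uniformly. Draw the examples at all positions other than $i$, with true labels before $i$ and random signs after it. Fix the test's random choices as well. Define $f(x)=b$ if the test accepts with $(x,b)$ in position $i$, and $f(x)=-b$ otherwise.

For given $i$, let $A(x,b)$ be the probability of acceptance with $(x,b)$ in position $i$. The mean of $f(x)$ is $A(x,1)-A(x,-1)$. Hence the mean of $\sigma f(x)$ is
$$\mathbb E[A(x,\sigma)-A(x,-\sigma)]=2(P_i-P_{i-1}).$$
Averaging over $i$, the expected correlation of $f$ is at least $2/(3M)$. Correlations are at most $1$, so the correlation is at least $1/(3M)$ with probability at least $1/(3M)$. $\square$

**Proof of Lemma 3.** Let $P=2^{B+1}$ and $\omega=e^{2\pi i/P}$. Let $\phi$ be the indicator of $\{0,\dots,2^B-1\}$ in $\mathbb Z_P$. Since $-2^B\le g\cdot x-v<2^B$,
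$$\mathbb 1_{g\cdot x\ge v}=\phi(g\cdot x-v)=\sum_{-2^B<\alpha\le2^B}\hat\phi(\alpha)\,\omega^{-\alpha v}\chi_\alpha(x),\qquad\chi_\alpha(x)=\omega^{\alpha\, g\cdot x}.$$
Summing a geometric series gives $\hat\phi(0)=1/2$, $|\hat\phi(1)|\ge1/\pi$, and $|\hat\phi(\alpha)|\le1/(2|\alpha|)$ for $\alpha\ne0$.

Draw $j$ uniformly from $\{0,\dots,B\}$, and then an integer $\alpha$ uniformly from $[-2^j,2^j]$. The value $0$ has probability at least $1/(3(B+1))$. Each other $\alpha$ in the sum has probability at least $1/(4|\alpha|(B+1))$. Thus $|\hat\phi(\alpha)|\le2(B+1)\Pr(\alpha)$, and the hypothesis implies
$$\mathbb E_\alpha\big|\mathbb E\,\sigma\,\omega^{-\alpha v}\chi_\alpha(x)\big|\ge\frac{\gamma}{2(B+1)}.$$

Now let $\psi=2\phi-1$, and draw $\beta$ uniformly from $\mathbb Z_P$. Then
$$\mathbb E_\beta\big[\psi(\beta-\alpha v)\,\omega^{-\beta}\big]=2\hat\phi(1)\,\omega^{-\alpha v}.$$
With $\gamma'=\gamma/(8(B+1))$, the triangle inequality gives
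$$\mathbb E_{\alpha,\beta}\big|\mathbb E\,\sigma\,\psi(\beta-\alpha v)\chi_\alpha(x)\big|\ge\frac{\gamma}{\pi(B+1)}\ge2\gamma'.$$
So with probability at least $\gamma'$ over $(\alpha,\beta)$, the inner modulus is at least $\gamma'$.

Draw $(\alpha,\beta)$ once. Apply Lemma 2 with parameter $\gamma'$, labeling each example by a random sign of mean $\sigma\psi(\beta-\alpha v)$. If it returns $f_0$, output $f(x,v)=f_0(x)\psi(\beta-\alpha v)$. The lemma holds with $\eta=1/\lceil3M/\gamma'\rceil$. $\square$

**Proof of Lemma 4.** Take $\eta$ from Lemma 3 with $\gamma=\zeta/(4T)$, and put $v_{T+1}=2^B$. We maintain a reward estimate $q(x,v)\in[0,1]^T$, initially zero. The current selector $J$ is the first index maximizing $q_j$.

In each round we form candidate directions $d(x,v)\in\mathbb R^T$, all of unit norm:

- The direction $d=-e_J$.
- For each $j\le T$ and $j'\in\{j,j+1\}$, directions $d=f(x,v_{j'})\,e_j$. Here $f$ comes from repeated independent runs of Lemma 3 on the examples $(x,v_{j'},\rho_j-q_j)$.

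Using fresh examples, estimate the score $\mathbb E\langle\rho-q,d\rangle$ of every candidate to within $\eta/4$. If some estimate is at least $3\eta/4$, replace $q$ by $q+\eta d/2$ for that candidate, clipped to $[0,1]^T$. Otherwise return $J$.

*Termination.* Assume that the estimates are accurate. An accepted direction has score at least $\eta/2$, and clipping does not increase the distance to $\rho$. Each update therefore decreases $\mathbb E\|\rho-q\|_2^2$ by at least $\eta^2/4$. This potential starts at no more than $T$, so there are at most $4T/\eta^2$ updates. We impose this bound as a cap.

*Correctness.* Suppose that $\mathbb E[\rho_{J_g}-\rho_J]>\zeta$ for some $g\in\mathcal G_B$. Since $q_{J_g}\le q_J$,
$$\mathbb E(\rho-q)_{J_g}+\mathbb E(q-\rho)_J>\zeta.$$
If the second term exceeds $\zeta/2$, then $-e_J$ has score at least $\eta$. Otherwise the first term exceeds $\zeta/2$. That term equals
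$$\sum_{j=1}^T\mathbb E\,(\rho_j-q_j)\big(\mathbb 1_{g\cdot x\ge v_j}-\mathbb 1_{g\cdot x\ge v_{j+1}}\big).$$
Hence one of the $2T$ pairs $(j,j')$ satisfies the hypothesis of Lemma 3. Each run for this pair gives a candidate of score at least $\eta$ with probability at least $\eta$. When such a candidate is present, the procedure does not stop.

*Resources.* Let $L=\log(2T/(\eta\delta'))$. Use $O(L/\eta)$ runs per pair and $O(L/\eta^2)$ examples per estimate. By Hoeffding's inequality and a union bound, the total failure probability is at most $\delta'$.

To evaluate $q$ and $J$, replay the updates in order, with at most one weak-hypothesis evaluation per update. Training and evaluation thus consist of $M_0^{O(1)}$ affordable steps. $\square$

**Proof of Theorem 1.** PR makes $B/\zeta+1$ calls to LS, on lists of length at most $B(2/\zeta+1)$. Both numbers are moderate. Give each call failure probability $0.1/(B/\zeta+1)$. With probability at least $0.8$, all calls succeed and Lemma 1 provides a vector $g$. Assume this, and write $t^*=g\cdot x$.

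**Claim 5.** *For $0\le b\le B$, let $\Delta_b=\Pr\big([\ell]_b=[t^*]_b\notin\Lambda_b(x)\big)$, where $\Lambda_b$ is the final list. Then $\Delta_b\le2b\zeta$.*

Clearly $\Delta_0=0$. Let $b\ge1$. If $[t^*]_{b-1}\in\Lambda_{b-1}(x)$, then $[t^*]_b\in C_b(x)$. Hence
$$\Pr\big([\ell]_b=[t^*]_b\notin C_b(x)\big)\le\Delta_{b-1}.\tag{5}$$

Consider the $1/\zeta$ selectors learned at level $b$. An example rewards at most one of them, namely the first to choose $[\ell]_b$. So in some round the learned selector has expected reward at most $\zeta$. By the guarantee of LS, the selector $J_g$ has expected reward at most $2\zeta$ in that round.

By induction, all elements of $C_b(x)$ are multiples of $2^{B-b}$ in $[0,2^B)$. Thus $J_g$ selects $[t^*]_b$ whenever this value belongs to $C_b(x)$. The list $\Lambda_b(x)$ only grows, so
$$\Pr\big([\ell]_b=[t^*]_b\in C_b(x)\setminus\Lambda_b(x)\big)\le2\zeta.\tag{6}$$
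Adding (5) and (6) proves the claim.

*Payoff.* Let $t^\circ$ be the largest element of $C(x)$ that is at most $t^*$. This is the choice of $J_g$ in the last call. Suppose that $t^*$ wins, so $\ell\le t^*\le r$. Let $b$ be the length of the longest common prefix of $\ell$ and $t^*$, capped at $B-1$.

We have $\ell\le[t^*]_{b+1}$. Indeed, either $\ell=t^*=[t^*]_B$, or bit $b+1$ is $0$ in $\ell$ and $1$ in $t^*$. If $[t^*]_b\in\Lambda_b(x)$, then $[t^*]_{b+1}\in C(x)$, and therefore
$$\ell\le[t^*]_{b+1}\le t^\circ\le t^*\le r.$$
So $t^\circ$ wins too, unless one of the events of Claim 5 occurs for some $b<B$. These events have total probability at most $B(B-1)\zeta$. The last call loses a further $\zeta$. Hence
$$\pi_{\mathcal D}(f)\ge\Pr(t^*\text{ wins})-B^2\zeta\ge\mathrm{OPT}-\epsilon.$$

*Resources.* A selector receives its list as an argument. To compute all lists at a point $x$, we evaluate each selector once, in the order in which they were learned. The costs therefore add across levels, and evaluating $f$ is affordable. The same holds for simulating one example of any LS call from one example of $\mathcal D$. In total there are $M_0^{O(1)}$ such examples, so PR is affordable.

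For confidence $1-\delta$, run PR independently $O(\log(1/\delta))$ times with accuracy $\epsilon/2$. Return the strategy that performs best on $O(\epsilon^{-2}\log(1/\delta))$ fresh examples. Hoeffding's inequality completes the proof. $\square$

**Proof of Corollary 1.** Note that $U\le nR/\epsilon$.

For the first part, take $s=\lceil\log^2n\rceil$ and $a=\lfloor\log n-4\log\log n\rfloor$. For large $n$ we have $s2^a\le2n/\log^2n\le n$. Then (1) is at most
$$(3nR)^{(1+o(1))n/\log n}\,(nR/\epsilon)^{O(n/\log^2n)},$$
which has the stated form because $n^{n/\log n}=2^n$.

For the second part, take $s=\lfloor n/(a2^a)\rfloor$, with $n\ge a2^a$. The sample size is $(nR/\epsilon)^{O(a2^a)}$, and the time is $(nR/\epsilon)^{O(n/a+a2^a)}$. Choose $a$ large in terms of $c$, and then $C$ large in terms of $a$ and $c$. $\square$

**Proof of Corollary 2.** Round each feature to the nearest multiple of $1/R$, and rescale the features to integers. If $\|h\|_1\le W$, rounding changes $h\cdot x$ by at most $W/(2R)\le\tau/2$. So every example with $|h\cdot x-y|\le p-\tau$ is won by the corresponding linear strategy on the grid. Apply Theorem 1. $\square$

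**Proof of Lemma 5.** Let $A_1,\dots,A_n$ be the given sets. We write instances without their constant coordinate, and set $p=1/(4n)$ throughout. Let $\mathcal D$ be uniform on the following $nN+1$ examples:

- the instance $e_j$ with each label in $A_j$, for $j<n$;
- the instance $-\mathbf 1$ with each label in $A_n$;
- the instance $0$ with the label $0$.

A strategy wins at most one example at each of these $n+1$ instances. Every linear strategy $h$, intercept included, satisfies
$$\sum_{j<n}h(e_j)+h(-\mathbf 1)=n\,h(0).$$
If $h$ wins $n+1$ examples, the corresponding labels $y_j\in A_j$ satisfy $|\sum_jy_j|<2np=1/2$, so they sum to zero. Conversely, a solution $(y_j)$ gives $n+1$ wins with weights $y_1,\dots,y_{n-1}$ and intercept zero.

Payoffs are multiples of $1/(nN+1)$, which exceeds $\epsilon$. The returned linear strategy is therefore optimal, and counting its wins decides the instance. $\square$
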